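# Sharp Hölder thresholds for Hamilton-Jacobi-Bellman equations with bracket-generating unbounded controls

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the Cauchy problem for the Bellman equation of the system $\dot x=b(t,x)+\sum c_iX_i(x)$. The controls are unbounded and cost about $|c|^\beta$, $\beta\ge1$. The fields have at most linear growth, the $X_i$ are bracket generating of step $r\ge2$, and the drift $b$ is only $\gamma$-Hölder continuous, $0<\gamma<1$. Thus controls need not determine trajectories, and the Hamiltonian need not be coercive. We prove that there is nevertheless exactly one continuous, bounded below viscosity solution if
$$\frac1\gamma<\frac1\beta+\frac1{r-1}.$$
This condition is sharp for every smooth family $X_i$ that is linearly independent and of step exactly $r$ at some point. For such families we also find the exact threshold for the existence of continuous solutions, and the exact exponent of stability with respect to the drift. If the fields are also bounded, we show that small-noise diffusions obey the Freidlin-Wentzell principle, with its usual rate function, for all bounded $\gamma$-Hölder drifts if and only if $r=2$ and $\gamma>2/3$.

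## 1. INTRODUCTION AND PRELIMINARIES

When the Hamiltonian is not coercive, uniqueness of viscosity solutions to

$$(1.1)\quad\begin{cases}-u_t+\mathcal H(t,x,u_x)=0,&(t,x)\in\,]0,T[\,\times\mathbb R^n,\\ u(T,x)=g(x),&x\in\mathbb R^n,\end{cases}$$

is usually derived from a local estimate of the form

$$(1.2)\quad|\mathcal H(t,x,p)-\mathcal H(t,y,p)|\le\omega\big(|x-y|(1+|p|)\big).$$

Two model Hamiltonians violate (1.2) for different reasons:
$$\mathcal H_1=|\sigma(x)^Tp|^2,\qquad \mathcal H_2=-\langle b(x),p\rangle .$$
The first, with $\sigma$ Lipschitz, grows too fast in $p$. F. Rampazzo and C. Sartori [19] proved that this is harmless. Comparison holds for Bellman equations with unbounded controls when the dynamics is locally Lipschitz in the state and grows in the control no faster than a coercive cost. The second, with $b$ merely continuous, is too rough in $x$, and here uniqueness may really be lost [8].

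We show that the first defect can repair the second, and we determine to what extent. For instance, on $\mathbb R^3$ the Hamiltonian
$$\mathcal H_3=p_1^2+(p_2+x_1p_3)^2-\langle b(x),p\rangle$$
is nowhere coercive. Yet, for $g$ continuous and bounded below, (1.1) has exactly one continuous, bounded below solution whenever $b$ is bounded and $\gamma$-Hölder with $\gamma>2/3$. On the other hand, for a drift equal to $(0,0,|x|^{2/3})$ near the origin and a suitable smooth $g$, there is a continuum of bounded continuous solutions.

Fix $\beta\ge1$, $\gamma\in\,]0,1[$ and an integer $r\ge2$. Let $\sigma$ be the matrix with columns $X_1,\dots,X_m$, and set

$$(1.3)\quad f(t,x,c)\doteq b(t,x)+\sigma(x)c,\qquad \mathcal H(t,x,p)\doteq\sup_{c\in\mathbb R^m}\{-\langle p,f(t,x,c)\rangle-\ell(t,x,c)\}.$$

In the hypotheses below, $M,\ell_0,\ell_1$ are positive constants and $Q\subset\mathbb R^n$ is an arbitrary compact set. The constant $L$ and the modulus $\omega$ may depend on $Q$.

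(A₁) $\sigma$ is $L$-Lipschitz on $Q$, and $|\sigma(x)|\le M(1+|x|)$ on $\mathbb R^n$. Any $x,y\in Q$ are joined by a solution of $\dot\zeta=\sigma(\zeta)c$ with $\int|c|\le L|x-y|^{1/r}$.

(A₂) $b$ is continuous and $|b(t,x)|\le M(1+|x|)$ on $[0,T]\times\mathbb R^n$. Moreover $|b(t,x)-b(t,y)|\le L|x-y|^\gamma$ for $x,y\in Q$.

(A₃) $\ell$ is continuous and $\ell\ge\ell_0|c|^\beta-\ell_1$ everywhere. For $x,y\in Q$,
$$\ell(t,x,c)\le L(1+|c|^\beta),\qquad|\ell(t,x,c)-\ell(s,y,c)|\le(1+|c|^\beta)\,\omega(|t-s|+|x-y|).$$
If $\beta=1$, then $s\,\ell(t,x,c/s)$ converges locally uniformly, as $s\to0^+$, to a function $\ell^\infty(t,x,c)$.

(A₄) $g$ is bounded below and has modulus of continuity $\omega$ on $Q$.

The last condition in (A₁) holds if the $X_i$ are smooth and their Lie brackets of length at most $r$ span $\mathbb R^n$ at every point [18]. The negative results use one more hypothesis.

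(S) The $X_i$ are $C^\infty$ near some point $\bar x$ and linearly independent at $\bar x$. At that point the brackets of length at most $r$ span $\mathbb R^n$, and those of length at most $r-1$ do not.

Let $\beta'=\beta/(\beta-1)\in\,]1,+\infty]$, which is the growth exponent of $\mathcal H$ in $\sigma^Tp$. Define
$$\gamma_u\doteq\frac{\beta(r-1)}{\beta+r-1},\qquad\gamma_c\doteq r-\beta',$$

$$(1.4)\quad\theta\doteq\frac{\beta-(\beta-1)(r-\gamma)}r,\qquad\mu\doteq\theta+\gamma-1=\frac{\beta+r-1}{r}(\gamma-\gamma_u).$$

Then $\theta>0$ exactly when $\gamma>\gamma_c$, and $\mu>0$ exactly when $\gamma>\gamma_u$. The second condition implies the first. Our main result is the following classification, in which the statements about "some data" require (S).

| Hölder exponent of the drift | Continuous, bounded below solutions |
|---|---|
| $\gamma>\gamma_u$ | exactly one, for all data |
| $\gamma_c<\gamma\le\gamma_u$ | at least one for all data; a continuum for some data |
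| $\gamma\le\gamma_c$ | none, for some data |

In particular, the faster $\mathcal H$ grows in the gradient, the rougher the drift may be. The impulsive case $\beta=1$ is included, with the relaxed terminal condition of [19].

The exponents arise as follows. Two trajectories with the same control need a time of order $\delta^{1-\gamma}$ to separate by $\delta$. A bracket motion of length $\delta^{1/r}$ removes this error. It must be completed within a time $\delta^{1-\gamma/r}$, or the drift met on the way creates a larger error. Such a motion costs $\delta^\theta$, so following a given trajectory costs $\delta^\mu$ per unit time.

Earlier comparison theorems for unbounded controls, by M. Bardi and F. Da Lio [2], H. Ishii [14], F. Da Lio and O. Ley [10] and in [19], assume Lipschitz or one-sided Lipschitz dynamics. Hamiltonians built on Hörmander fields are treated in [9], and a different source of non-uniqueness is found in [17]. In [7] brackets are used to obtain uniqueness under state constraints. We know of no earlier uniqueness theorem in which brackets compensate for a non-Lipschitz drift.

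The work closest in technique is that of A. Agrachev and P. Lee [1] on the continuity of optimal costs with a *smooth* drift; see also [13] for linear dynamics. Concentrating bracket motions on short intervals is an idea used in [1]. The example there, $\dot x_1=c_1$, $\dot x_2=x_1^2+c_2x_1^k$, is a smooth ancestor of our non-existence example. Following a guide by sampled feedback goes back to N. Krasovskii and A. Subbotin [16].

Section 2 states the results on (1.1). Section 3 contains the tracking construction, which is the core of the paper. Section 4 derives continuity, stability and comparison from it. In Section 5 explicit barriers show that the exponents cannot be improved. Section 6 applies both constructions to large deviations. A choice of coordinates is justified in the Appendix.

Only convex Hamiltonians of the form (1.3) are considered, and the roughness is confined to the drift. For families that do not satisfy (S) we make no claim of sharpness.

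## 2. EXISTENCE, UNIQUENESS AND NON-UNIQUENESS OF SOLUTIONS

The Hamiltonian is lower semicontinuous. It is finite and continuous if $\beta>1$, while it may equal $+\infty$ if $\beta=1$. Let $\mathcal H^*$ be its upper semicontinuous envelope. Test functions $\varphi$ are of class $C^1$, and extrema are relative to $[0,T]\times\mathbb R^n$.

**Definition 2.1.** An upper semicontinuous $u:[0,T]\times\mathbb R^n\to\mathbb R$ is a *subsolution* of (1.1) if $u(T,\cdot)\le g$ and
$$-\varphi_t+\mathcal H(t,x,\varphi_x)\le0$$
at every local maximum point of $u-\varphi$ with $0<t<T$.

A lower semicontinuous $v:[0,T]\times\mathbb R^n\to\mathbb R$ is a *supersolution* if
$$-\varphi_t+\mathcal H^*(t,x,\varphi_x)\ge0$$
at every local minimum point of $v-\varphi$ such that either $0<t<T$, or $t=T$ and $v(T,x)<g(x)$.

A *solution* is a continuous, bounded below function with both properties.

**Remark 2.1.** This is the mixed terminal condition of [19]. For $\beta>1$ it reduces to $u(T,\cdot)=g$. Indeed, suppose $v(T,x_0)<g(x_0)$, and minimize $v+|x-x_0|^2/\varepsilon+k(T-t)$ near $(T,x_0)$. Taking $\varepsilon$ small and then $k$ large contradicts the supersolution inequality.

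A *process* on $[t_0,T]$ is a pair $(x,c)$, with $c\in L^\beta$ and $x$ absolutely continuous, such that

$$(E)\quad\dot x=f(t,x,c).$$

Each control and initial point give at least one process, and $\sup|x|$ is bounded in terms of $|x(t_0)|$ and $\int|c|$. For $t_0<T$ set
$$\mathcal J(x,c)\doteq\int_{t_0}^T\ell(t,x,c)\,dt+g(x(T)),\qquad V(t_0,x_0)\doteq\inf\mathcal J(x,c),$$
where the infimum is over all processes with $x(t_0)=x_0$. We write $V^b$ when the drift has to be displayed.

**Theorem 2.1** (Existence). *Assume (A₁)-(A₄) and $\gamma>\gamma_c$. Then $V$ extends continuously to $t=T$ and is a solution of (1.1).*

**Theorem 2.2** (Comparison). *Assume (A₁)-(A₄) and $\gamma>\gamma_u$. If $u$ is a subsolution and $v$ is a bounded below supersolution, then $u\le v$ on $]0,T[\,\times\mathbb R^n$.*

**Corollary 2.1** (Uniqueness). *Under the hypotheses of Theorem 2.2, $V$ is the only solution of (1.1).*

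**Theorem 2.3** (Stability). *Assume (A₁)-(A₄) and $\gamma>\gamma_u$. Let $\tilde b$ be any continuous drift with $\|\tilde b-b\|_\infty\le1$. As $\|\tilde b-b\|_\infty\to0$, one has $V^{\tilde b}\to V^b$ uniformly on bounded subsets of $[0,T[\,\times\mathbb R^n$. If the moduli $\omega$ are linear, then on each such subset*
$$|V^{\tilde b}-V^b|\le C\,\|\tilde b-b\|_\infty^{\mu/\gamma},$$
*with $C$ independent of $\tilde b$.*

These results are proved in Section 4. The next theorem is proved in Section 5.

**Theorem 2.4** (Sharpness). *Assume (A₁) and (S), and let $\ell=|c|^\beta$. There exist an autonomous, compactly supported, $\gamma$-Hölder drift $b$ and a smooth $g$, with $0\le g\le1$, such that:*

(i) *If $\gamma>\gamma_u$, there are Lipschitz drifts $b_\delta$, converging uniformly to $b$, with*
$$V^{b_\delta}(0,\bar x)-V^b(0,\bar x)\ge C^{-1}\|b_\delta-b\|_\infty^{\mu/\gamma}>0 .$$

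(ii) *If $\gamma_c<\gamma\le\gamma_u$, problem (1.1) has a continuum of bounded solutions. Each of them is a locally uniform limit of value functions whose drifts are Lipschitz and converge uniformly to $b$.*

(iii) *If $\gamma\le\gamma_c$, problem (1.1) has no solution.*

**Remark 2.2.** One has $\gamma_u<1$ exactly when $\beta'>r-1$. Otherwise $\gamma_c\ge1$, and (iii) shows that the Lipschitz hypothesis of [19] cannot be replaced by any Hölder condition of exponent less than one. For a quadratic cost this happens as soon as $r\ge3$. For $\beta=r=2$ one has $\gamma_c=0$, $\gamma_u=2/3$ and $\mu/\gamma=\frac32-\frac1\gamma$.

## 3. UNBOUNDED CONTROL SYSTEMS AND INTERMITTENT TRACKING

Throughout this section we assume (A₁)-(A₄). For $0<\delta\le1$ set
$$\rho\doteq\delta^{1/r},\qquad\tau\doteq\delta^{1-\gamma/r},\qquad h\doteq\delta^{1-\gamma},\qquad\nu\doteq\gamma(r-1)/r.$$
Then $\delta\le\tau\le\min\{\rho,h\}$ and

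$$(3.1)\quad\tau\rho^\gamma=h\delta^\gamma=\delta,\qquad\rho^\beta\tau^{1-\beta}=\delta^\theta,\qquad\delta^\theta/h=\delta^\mu,\qquad\tau/h=\delta^\nu .$$

Moreover $\mu<\nu<1$, because $r(\nu-\mu)=\beta(r-1-\gamma)$.

**Definition 3.1.** A pair $(x,c)$, with $x$ continuous and $c\in L^\beta$, is a *$\delta$-process* if
$$\Big|x(t)-x(s)-\int_s^tf(t',x,c)\,dt'\Big|\le\delta\qquad\text{whenever }0\le t-s\le h .$$

Fix $R,K\ge1$. A *guide* is a $\delta$-process $(y,c)$ with $|y|\le R$ and $\int|c|^\beta\le K$. We write $B[x;R]$ for a closed ball and take $Q=B[0;R+1]$ in the hypotheses. Unless stated otherwise, constants and smallness conditions on $\delta$ depend only on $R,K,T$, the exponents and the constants in (A₁)-(A₄).

**Lemma 3.1** (Correction). *There is $C_0\ge1$ such that the following holds for each $A\ge1$ and all $\delta$ small enough, depending also on $A$. Let $(y,c)$ be a guide on $[s,s+\tau]$. Let $J=[s,s']$, where $s'\le s+\tau$ is maximal subject to $\int_J|c|\le\rho$. Then for every $\xi\in B[y(s);A\delta]$ there is a bounded control $c_\xi$ on $J$ with*

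$$(3.2)\quad\int_J|c_\xi|^\beta\le(C_0A)^\beta\Big(\delta^\theta+\int_J|c|^\beta\Big),$$

*such that every $\delta$-process $(x,c_\xi)$ on $J$ with $|x(s)-\xi|\le\delta$ satisfies*

$$(3.3)\quad\sup_J|x-y|\le C_0A\rho,\qquad|x(s')-y(s')|\le C_0A^\gamma\delta .$$

*Proof.* We first compare $\delta$-processes with driftless paths. Let $\Lambda\ge\rho$ be small. Let $(x,a)$ be a $\delta$-process on $J$ with $\int_J|a|\le\Lambda$ and $|x(s)-y(s)|\le\Lambda$. Let $\zeta$ solve $\dot\zeta=\sigma(\zeta)a$ with $|\zeta(s)-x(s)|\le\delta$.

As long as $x$ and $\zeta$ stay in $Q$, they are within $C(\Lambda+\tau+\delta)\le C\Lambda$ of $y(s)$. Since $\Lambda$ is small, this holds on all of $J$. Put
$$w(t)\doteq x(t)-\zeta(t)-\int_s^tb(t',y(s))\,dt'.$$
Then $|x-\zeta|\le|w|+C\tau$, so (A₁) and (A₂) give
$$|w(t)|\le2\delta+C\tau\Lambda^\gamma+L\int_s^t(|w|+C\tau)\,|a|\,dt'.$$
By Gronwall's lemma,

$$(3.4)\quad\Big|x(s')-\zeta(s')-\int_Jb(t,y(s))\,dt\Big|\le C(\delta+\tau\Lambda^\gamma).$$

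Now let $\zeta_0$ be the driftless path on $J$ with control $c$ and $\zeta_0(s)=y(s)$. By (A₁), a driftless path of length $\int|a|\le LA\rho$ joins $\xi$ to $y(s)$. Followed by $\zeta_0$, it joins $\xi$ to $\zeta_0(s')$ with length at most $\Lambda\doteq(L+2)A\rho$. Reparameterize this path on $J$ so that its control has constant norm, and call that control $c_\xi$.

Apply (3.4) to $(y,c)$ and to $(x,c_\xi)$. The two driftless paths have the same endpoint, so
$$|x(s')-y(s')|\le C(\delta+\tau\Lambda^\gamma)\le CA^\gamma\delta .$$
Both $x$ and $y$ stay within $C\Lambda$ of $y(s)$. This proves (3.3).

Finally, $\int_J|c_\xi|^\beta\le(CA)^\beta\rho^\beta|J|^{1-\beta}$. If $|J|=\tau$, then $\rho^\beta|J|^{1-\beta}=\delta^\theta$. Otherwise $\int_J|c|=\rho$, and Hölder's inequality gives $\rho^\beta|J|^{1-\beta}\le\int_J|c|^\beta$. This proves (3.2). □

**Lemma 3.2** (Waiting). *One can fix $A\ge1$, with $C_0A^\gamma\le A/2$, so that the following holds when $A\delta\le1$. Let $(y,c)$ be a guide on $[s,s']$, where $s'-s\le2h$. Let $(x,c)$ be a $\delta$-process with the same control and with $|x(s)-y(s)|\le C_0A^\gamma\delta$. Then $|x-y|\le A\delta$ on $[s,s']$.*

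*Proof.* As long as $|x-y|\le A\delta$, Gronwall's lemma and $\int|c|\le T+K$ give
$$|x-y|\le\big(C_0A^\gamma\delta+4\delta+2hL(A\delta)^\gamma\big)e^{L(T+K)}\le C_1A^\gamma\delta,$$
with $C_1\ge C_0$ independent of $A$. Since $\gamma<1$, we may choose $A$ with $C_1A^\gamma\le A/2$. By continuity, $|x-y|$ then never reaches $A\delta$. □

From now on $A$ is fixed. For small $\delta$, an interval $I$ of length $h$ contains at least $h/(8\tau)$ non-overlapping intervals of length $4\tau$. One of them, say $[s,s+4\tau]$, satisfies

$$(3.5)\quad\int_s^{s+4\tau}|c|^\beta\le8\,\delta^\nu\int_I|c|^\beta .$$

**Proposition 3.1** (Tracking). *Let $\delta$ be small and let $(y,c)$ be a guide on $[t_0,T]$. There are finitely many disjoint intervals $J_i=[s_i,s_i']\subset[t_0,T[$, and finitely valued Borel maps $\xi\mapsto c_i[\xi]\in L^\infty(J_i)$ defined on $\mathbb R^n$, such that*

$$(3.6)\quad\sum_i\Big(|J_i|+\int_{J_i}|c|^\beta+\max_\xi\int_{J_i}|c_i[\xi]|^\beta\Big)\le C\delta^\mu .$$

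*Moreover, every $\delta$-process $(x,\tilde c)$ with $x(t_0)=y(t_0)$ that obeys the rule*

$$(3.7)\quad\tilde c=c_i[x(s_i)]\ \text{ on }J_i,\qquad\tilde c=c\ \text{ elsewhere},$$

*satisfies*

$$(3.8)\quad\|x-y\|_\infty\le C\delta^{1/r},\qquad|\mathcal J(x,\tilde c)-\mathcal J(y,c)|\le C\big(\delta^\mu+\omega(C\delta)\big).$$

*Proof.* Divide $[t_0,T]$ into at most $T/h$ intervals $I_i$ of length $h$ and a final shorter interval. In each $I_i$ choose $s_i$ as in (3.5). Let $J_i$ be the interval of Lemma 3.1 starting at $s_i$. Take a finite ordered $\delta$-net in $B[y(s_i);A\delta]$. Set $c_i[\xi]\doteq c_{\xi'}$, where $\xi'$ is the first point of the net closest to $\xi$.

By (3.2) and (3.5), the sum in (3.6) is at most $C(\delta^\nu+\delta^\theta/h)\le C\delta^\mu$.

Each component of $[t_0,T]\setminus\bigcup J_i$ has length at most $2h$. Applying Lemmas 3.2 and 3.1 alternately, we find that $|x-y|\le A\delta$ on these components and $|x-y|\le C_0A\rho$ on the $J_i$. This gives the first estimate in (3.8).

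Outside the $J_i$ the controls coincide. Hence the running costs there, and the terminal costs, differ by at most $C\omega(A\delta)$. On the $J_i$ both running costs are controlled by (A₃) and (3.6). □

The rule (3.7) works for *every* trajectory of the resulting control. This matters because a subsolution gives information along only one trajectory per control, and we cannot choose which.

When we may choose the trajectory, a single burst of corrections suffices.

**Proposition 3.2** (Landing). *Suppose $\theta>0$ and let $\delta$ be small. Let $(y,c)$ be a process on $[t_0,T]$ with $|y|\le R$ and $\int|c|^\beta\le K$. If $|x_0-y(t_0)|\le\delta$, there is a process $(x,\tilde c)$ with $x(t_0)=x_0$ and*
$$\mathcal J(x,\tilde c)\le\mathcal J(y,c)+C\big(\delta^\theta+\delta^\nu+\omega(C\delta)\big).$$

*Proof.* If $T-t_0\le h$, take $\tilde c=c$ and use Lemma 3.2. Otherwise choose $s$ as in (3.5), with $I=[t_0,t_0+h]$. Use $c$ until time $s$, so that $|x-y|\le A\delta$ on $[t_0,s]$.

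Next apply Lemma 3.1 on consecutive intervals, with parameters $\delta_j=2^{-j}\delta$, $j\ge0$, and with $\xi$ equal to the current state. This is legitimate because the $j$-th correction leaves an error of at most $C_0A^\gamma\delta_j\le A\delta_{j+1}$.

Since $1-\gamma/r>1/2$, the total duration is less than $4\tau$. By (3.2), (3.5) and $\theta>0$, the corrections satisfy $\int|\tilde c|^\beta\le C(\delta^\theta+\delta^\nu)$ in total. By (3.3), $x$ meets $y$ at the time where the intervals accumulate. From then on set $(x,\tilde c)=(y,c)$. The result is a process, and (A₃) gives the estimate. □

## 4. REGULARITY OF THE VALUE FUNCTION AND OPTIMALITY PRINCIPLES

We continue to assume (A₁)-(A₄). For $1\le k<\infty$ and $t_0<T$, define the penalized value function
$$V_k(t_0,x_0)\doteq\inf\Big\{\mathcal J(y,c)+k\int_{t_0}^T|a|\ :\ \dot y=f(t,y,c)+a,\ \ y(t_0)=x_0,\ \ c\in L^\beta,\ a\in L^1\Big\}.$$
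Put $V_\infty\doteq V$; in that case $a=0$ and the penalty is omitted. All these functions satisfy the Dynamic Programming Principle.

The null control bounds $V_k$ from above on bounded sets. By coercivity, the triples that start in a bounded set and cost at most $V_k+1$ satisfy

$$(4.1)\quad\int|c|^\beta+k\int|a|\le K,\qquad|y|\le R,$$

with $K$ and $R$ independent of $k$.

**Theorem 4.1.** *For $k<\infty$, $V_k$ is uniformly continuous on bounded subsets of $[0,T[\,\times\mathbb R^n$. If $\gamma>\gamma_c$, the same is true of $V$, with a modulus that depends on $b$ only through the constants in (A₂).*

*Proof.* We begin with the variable $x$. For $k<\infty$, replace a trajectory $y$ issuing from $(t_0,x_0)$ by
$$y(t)+\big(1-(t-t_0)/\varepsilon\big)^+(x_1-x_0),$$
keep $c$, adjust $a$, and let $\varepsilon\to0$. This shows that $V_k(t_0,\cdot)$ is $k$-Lipschitz. For $k=\infty$, Proposition 3.2 gives a local modulus in $x$, uniform in $t_0<T$.

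Now let $t_1<t_2<T$ and $\Delta=t_2-t_1$. Below, $o(1)$ refers to $\Delta\to0$ and is uniform on bounded sets. Using the null control on $[t_1,t_2]$ gives $V_k(t_1,x)\le V_k(t_2,x)+o(1)$. For the converse, take a $\Delta$-optimal triple $(y,c,a)$ from $(t_1,x)$.

If $\beta>1$, then $|y(t_2)-x|\le C\Delta^{1-1/\beta}+\int_{t_1}^{t_2}|a|$. Hence
$$V_k(t_2,x)\le V_k(t_2,y(t_2))+k\int_{t_1}^{t_2}|a|+o(1)\le V_k(t_1,x)+o(1).$$

If $\beta=1$, let $t_3=\min\{T,t_2+\Delta\}$, and let $\phi:[t_2,t_3]\to[t_1,t_3]$ be affine, increasing and onto. Let $\tilde y$ be a trajectory from $(t_2,x)$ with controls $\phi'\cdot(c,a)\circ\phi$. The drift contributes only $O(\Delta)$ and $\sigma$ is locally Lipschitz, so $|\tilde y-y\circ\phi|\le C\Delta$.

For every $\varepsilon>0$ one has locally $|\ell-\ell^\infty|\le\varepsilon|c|+C_\varepsilon$. Also, $\ell^\infty$ is continuous and positively homogeneous of degree one in $c$. Thus the two running costs up to $t_3$ differ by $o(1)$, while the penalties are equal. We conclude with the modulus of $V_k(t_3,\cdot)$, or of $g$ if $t_3=T$. □

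*Proof of Theorem 2.1.* By Theorem 4.1, $V$ extends continuously to $t=T$. It is bounded below, and the null control gives $V(T,\cdot)\le g$. The subsolution inequality follows from dynamic programming with constant controls.

Suppose the supersolution inequality fails at a point $(t_0,x_0)$ as in Definition 2.1, with $V=\varphi$ there. Let $U=\{|t-t_0|+|x-x_0|\le2\eta,\ t\le T\}$. For small $\eta>0$ we have on $U$ both $V\ge\varphi$ and
$$-\varphi_t+\mathcal H(t,x,\varphi_x+q)\le-\eta\qquad\text{for all }|q|\le\eta .$$
The latter means that
$$\varphi_t+\langle\varphi_x,f\rangle+\ell\ge\eta(1+|f|)\qquad\text{for all }c .$$
We may also assume $g\ge\varphi+\eta^2$ on $U\cap\{t=T\}$, a set which is empty if $t_0<T$.

Consider a process starting at $(t,x)$, with $t<T$ and $|t-t_0|+|x-x_0|\le\eta$. It either reaches $\partial U$ before time $T$ or stays in $U$ until $T$. In both cases, integrating the last inequality shows that its cost is at least $\varphi(t,x)+\eta^2$. This contradicts the continuity of $V$ at $(t_0,x_0)$. □

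*Proof of Theorem 2.3.* Put $\delta^\gamma=\|\tilde b-b\|_\infty$. Both value functions are locally bounded, uniformly in $\tilde b$, so we may suppose that $\delta$ is positive and small. By (3.1), every process for $\tilde b$ is a $\delta$-process for $b$.

Take a nearly optimal process for either drift as a guide. By Peano's theorem, build a process for the other drift that obeys (3.7). Then (3.8) gives
$$|V^{\tilde b}-V^b|\le C\big(\delta^\mu+\omega(C\delta)\big).$$
Since $0<\mu<1$, both assertions follow. □

For the comparison theorem we need two optimality principles, which hold for every $\gamma$.

**Proposition 4.1** (Suboptimality). *Let $u$ be a subsolution. Let $0<t_0<t_1\le T$, $x_0\in\mathbb R^n$ and $c\in L^\beta$. Then at least one solution of (E) with $x(t_0)=x_0$ satisfies*
$$u(t_0,x_0)\le\int_{t_0}^{t_1}\ell(t,x,c)\,dt+u(t_1,x(t_1)).$$

*Proof.* We use the following case of the weak monotonicity theorem [6, Ch. 4, Theorem 6.1]. Let $F$ be a bounded continuous vector field, $\Theta$ a lower semicontinuous function, and $\Omega$ an open set on which $\Theta$ is finite. Suppose $\langle D\varphi,F\rangle\le0$ at every local minimum point of $\Theta-\varphi$ in $\Omega$. Then from each point of $\Omega$ there is a solution of $\dot Z=F(Z)$ with $\Theta(Z(s))\le\Theta(Z(0))$ as long as $Z$ remains in $\Omega$.

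For constant $c$, apply this to $\Theta(t,x,z)=-u(t,x)-z$ and $F=(1,f,\ell)$ on $\Omega=\,]0,T[\,\times\{|x|<R'\}\times\mathbb R$. Here $R'$ is so large that no trajectory from $x_0$ leaves the ball, and $F$ is extended boundedly outside $\Omega$. This proves the claim for constant controls and $t_1<T$. Concatenation gives it for step controls.

In general, choose step controls $c_j\to c$ in $L^\beta$ and terminal times increasing to $t_1$. The corresponding trajectories, continued up to $t_1$, are bounded and equicontinuous. A subsequence converges uniformly to a solution of (E). The integrals converge by (A₃), and the upper semicontinuity of $u$ concludes the proof. □

**Proposition 4.2** (Superoptimality). *If $v$ is a bounded below supersolution, then $v\ge V_k$ on $]0,T[\,\times\mathbb R^n$ for every $k<\infty$.*

*Proof.* Adding constants to $\ell$ and $g$ changes $v$ and $V_k$ by the same affine function of $t$. So we may assume $\ell\ge\ell_0(1+|c|^\beta)$ and $g\ge0$.

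Fix $S>0$ and $t_*\in\,]0,T[$, and put $W=\min\{V_k,S\}$. Let $W_\varepsilon(t,x)$ be the convolution of $W$ with a smooth probability kernel that averages over $[t-2\varepsilon,t-\varepsilon]\times B[x;\varepsilon]$. It is smooth near $[t_*,T]\times\mathbb R^n$, and $0\le W_\varepsilon\le S$. Below, $o(1)$ refers to $\varepsilon\to0$ and is uniform in $c$ and locally uniform in $(t,x)$. The null control gives $W_\varepsilon(T,\cdot)\le g+o(1)$.

Fix $(t,x,c)$ and write $f=f(t,x,c)$. From a point $(t',x')$ of the averaging set, move with constant velocity $f$ and control $c$ for a time $s<\varepsilon/(1+|f|)$. This requires $|a|\le o(1)(1+|c|)$. The running cost is nonnegative, so the dynamic programming inequality survives truncation:
$$W(t',x')\le W(t'+s,x'+sf)+s\big[\ell(t,x,c)+o(1)(1+|c|^\beta)\big].$$
Averaging and letting $s\to0$, we obtain

$$(4.2)\quad\partial_tW_\varepsilon+\langle\partial_xW_\varepsilon,f\rangle+\ell\ge-o(1)(1+|c|^\beta).$$

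Take $0<\lambda<1$ and $0<\eta<(1-\lambda)\ell_0/(12M)$, and set
$$\varphi\doteq\lambda W_\varepsilon-\eta\log(1+|x|^2)-\frac\eta{t-t_*}.$$
The function $v-\varphi$ attains its minimum over $]t_*,T]\times\mathbb R^n$ in a compact set independent of $\varepsilon$. On this set, (4.2) and $|f|\le M(1+|x|)(1+|c|)$ give
$$\varphi_t+\langle\varphi_x,f\rangle+\ell\ge\big[(1-\lambda)\ell_0-6M\eta-o(1)\big](1+|c|^\beta)\qquad\text{for all }c .$$

For small $\varepsilon$ the bracket is positive. A positive margin proportional to $1+|c|^\beta$ persists under small changes of $(t,x,p)$, so $-\varphi_t+\mathcal H^*<0$ at the minimum point. That point must therefore be of the form $(T,x)$, with $v(T,x)\ge g(x)$. It follows that $\min(v-\varphi)\ge-o(1)$.

Let $\varepsilon\to0$, using Theorem 4.1. Then let $\eta\to0$, $\lambda\to1$, $S\to\infty$ and $t_*\to0$. □

*Proof of Theorem 2.2.* Fix $(t_0,x_0)$ with $0<t_0<T$. Choose a $1/k$-optimal triple $(y,c,a)$ for $V_k(t_0,x_0)$. By (4.1), $(y,c)$ is a guide with $\delta=K/k$. For large $k$, let $J_i$ and $c_i[\cdot]$ be given by Proposition 3.1.

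Apply Proposition 4.1 successively on the finitely many intervals determined by the endpoints of the $J_i$. On each of them use the control prescribed by (3.7). This produces a process $(x,\tilde c)$ that obeys (3.7) and satisfies $u(t_0,x_0)\le\mathcal J(x,\tilde c)$. By (3.8) and Proposition 4.2,
$$u(t_0,x_0)\le\mathcal J(y,c)+C\big(\delta^\mu+\omega(C\delta)\big)\le v(t_0,x_0)+\frac1k+C\big(\delta^\mu+\omega(C\delta)\big).$$
Since $\mu>0$, it remains to let $k\to\infty$. □

Corollary 2.1 follows from Theorems 2.1 and 2.2 and the continuity of solutions.

## 5. OPTIMALITY OF THE EXPONENTS

In this section we assume (A₁) and (S), and take $\ell=|c|^\beta$. Put $P=2\,r!$. The following lemma is proved in the Appendix.

**Lemma 5.1.** *There are smooth coordinates $z$ centered at $\bar x$, whose range contains $\{|z|\le3\}$, and integers*
$$1=w_1=\dots=w_m<w_{m+1}\le\dots\le w_n=r$$
*with the following properties. Set $z'=(z_1,\dots,z_m)$ and $N=\big(\sum_jz_j^{P/w_j}\big)^{1/P}$.*

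(a) *If $\phi$ is smooth and $\phi=O(N^q)$ for an integer $q\ge1$, then $X_i\phi=O(N^{q-1})$.*

(b) *$|X_iz_j|\le C|z'|N^{w_j-2}$ for $j>m$ and $|z|\le3$.*

We write $X\phi=(X_1\phi,\dots,X_m\phi)$ and $\partial_n=\partial/\partial z_n$. For $0\le\delta\le1$ let $N_\delta\doteq(N^P+\delta^{P/r})^{1/P}$. On $\{|z|\le3\}$ we have

$$(5.1)\quad|z'|\le CN,\qquad\max\{|z_n|,\delta\}\le N_\delta^r\le C\max\{|z|,\delta\},$$

and, by (b),

$$(5.2)\quad|Xz_n|\le C|z'|N^{r-2},\qquad|X(N^P)|\le C|z'|N^{P-2}.$$

Let $s=\gamma(1-1/\beta)$. Then $|z'|N_\delta^{r-2}\le C|z'|^sN_\delta^{r-1-s}$ and $\beta(r-1-s)=r(1-\theta)$. Young's inequality therefore gives, for every $\epsilon>0$,

$$(5.3)\quad|z'|N_\delta^{r-2}|c|\le\epsilon|z'|^\gamma+C_\epsilon N_\delta^{r(1-\theta)}|c|^\beta .$$

For $\beta=1$ this is immediate from (5.1).

For $\delta>0$ our barrier is the smooth function
$$\Phi_\delta\doteq z_n\,N_\delta^{-r\gamma}.$$
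Direct differentiation gives $\partial_n\Phi_\delta=N_\delta^{-r\gamma}\big(1-\gamma z_n^{P/r}N_\delta^{-P}\big)$. Together with (5.1) and (5.2), this yields

$$(5.4)\quad|\Phi_\delta|\le|z|^{1-\gamma},\qquad\partial_n\Phi_\delta\ge(1-\gamma)N_\delta^{-r\gamma},\qquad|X\Phi_\delta|\le C|z'|N_\delta^{r-2-r\gamma}.$$

Choose a smooth $\chi$, with $0\le\chi\le1$, equal to $1$ on $\{|z|\le1\}$ and supported in $\{|z|<2\}$. All our drifts have the form $\chi B\,\partial_n$ with $B\ge0$, extended by zero. For a number $\eta\in\,]0,1]$ to be fixed below, choose a smooth $g$ with
$$0\le g\le1,\qquad g(\bar x)=0,\qquad g=1\ \text{ outside }\{|z|<\eta/2\}.$$

**Lemma 5.2.** *There is $\epsilon_0>0$, independent of $B$, with the following property. Every process that starts on the $z_n$-axis at a height in $[0,\eta/2]$, and has cost $\mathcal J<\epsilon_0$, remains in $\{|z|<\eta\}$.*

*Proof.* If $\epsilon_0$ is small, then $\Lambda=\int|c|$ is small and the endpoint lies in $\{|z|<\eta/2\}$. The trajectory cannot cross the shell $2\le|z|\le3$, where the drift vanishes. For $j<n$ we have $|z_j|\le C\Lambda$. Since $\dot z_n\ge-C|c|$, we also have $-C\Lambda\le z_n\le\eta/2+C\Lambda$ at all times. □

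*Proof of Theorem 2.4, (i) and (ii).* Set
$$b\doteq\chi|z|^\gamma\partial_n,\qquad b_\delta\doteq\chi B_\delta\,\partial_n,\qquad B_\delta\doteq\max\{|z|,\delta\}^\gamma .$$
The drifts $b_\delta$ are Lipschitz and uniformly $\gamma$-Hölder, and $0<\|b_\delta-b\|_\infty\le C\delta^\gamma$. The constant trajectory gives $V^b(0,\bar x)=0$.

Consider a process for $b_\delta$ while it lies in $\{|z|\le1\}$. By (5.3), (5.4) and $|z'|^\gamma\le B_\delta$,
$$\frac d{dt}\Phi_\delta\ge\frac{1-\gamma}2B_\delta N_\delta^{-r\gamma}-CN_\delta^{-r\mu}|c|^\beta\ge\lambda-C\delta^{-\mu^+}|c|^\beta .$$
Here $\mu^+=\max\{\mu,0\}$. By (5.1), the constants $\lambda>0$ and $C$ are independent of $\delta$ and $\eta$. Fix $\eta$ with $\eta^{1-\gamma}\le\lambda T/2$.

By Lemma 5.2, a process from $(0,\bar x)$ either costs at least $\epsilon_0$ or remains in $\{|z|<\eta\}$. In the second case, integration gives $\eta^{1-\gamma}\ge\lambda T-C\delta^{-\mu^+}\mathcal J$. Hence there is $q_0>0$ such that

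$$(5.5)\quad V^{b_\delta}(0,\bar x)\ge q_0\,\delta^{\mu^+}\qquad\text{for }0<\delta\le1 .$$

If $\mu>0$, this proves (i).

Suppose now that $\mu\le0<\theta$. For $s\in[0,1]$ consider the Lipschitz drift
$$b_{\delta,s}\doteq\chi\,\big(B_\delta-(1-s)\delta^\gamma\big)\,\partial_n .$$
For fixed $\delta$, the corresponding value at $(0,\bar x)$ is continuous in $s$, by Gronwall's lemma. It vanishes for $s=0$, because $b_{\delta,0}(\bar x)=0$. It is at least $q_0$ for $s=1$, by (5.5). Given $q\in[0,q_0]$, choose $s(\delta)$ so that this value equals $q$.

These value functions take values in $[0,1]$. They solve their own equations by Theorem 2.1, and they are locally equicontinuous on $[0,T]\times\mathbb R^n$ by Theorem 4.1. Along a sequence $\delta\to0$ they converge locally uniformly to a function $u_q$ with $u_q(0,\bar x)=q$.

Their Hamiltonians differ from $\mathcal H$ by the continuous term $\langle b-b_{\delta,s(\delta)},p\rangle$, which tends to zero locally uniformly. The same is true of the upper envelopes. The usual stability argument shows that $u_q$ is a solution for the drift $b$. It also applies at $t=T$, because a strict inequality $u_q(T,x)<g(x)$ is inherited near $x$ by the approximations. The solutions $u_q$, $0\le q\le q_0$, are distinct, which proves (ii). □

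*Proof of Theorem 2.4, (iii).* Here $\theta\le0$, so $\beta>1$. Take
$$b\doteq\chi\,\big(|z'|^\gamma+(z_n^+)^\gamma\big)\,\partial_n,$$
and fix $\eta$ with $\eta^{1-\gamma}\le(1-\gamma)T/4$. Let $x_s$ be the point of the $z_n$-axis at height $s$.

On $\{z_n>0\}$ put $\psi\doteq N^Pz_n^{-P/r}$. Then $\psi=1$ on the axis and $\partial_n\psi=-\frac Pr(\psi-1)/z_n$. Where $\psi\le3$ and $|z|\le1$, we have $z_n\le N^r\le Cz_n$. Hence $\theta\le0$ and (5.2) give there
$$N^{r(1-\theta)}\le Cz_n,\qquad|X\psi|\le C|z'|N^{r-2}/z_n .$$
By (5.3), a process in this region satisfies

$$(5.6)\quad\dot z_n\ge z_n^\gamma-Cz_n|c|^\beta,\qquad\text{and}\qquad\dot\psi\le C|c|^\beta\ \text{ when }\psi\ge2 .$$

Suppose a process from $(T/2,x_s)$, with $0<s\le\eta/2$, has cost less than a small $\epsilon_1\le\epsilon_0$. By Lemma 5.2 it stays in $\{|z|<\eta\}$. As long as $z_n>0$ and $\psi<3$, (5.6) gives
$$\psi\le2+C\epsilon_1,\qquad z_n(t)^{1-\gamma}\ge e^{-C\epsilon_1}\big(s^{1-\gamma}+(1-\gamma)(t-T/2)\big).$$
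For $\epsilon_1$ small, independently of $s$, these bounds persist until $T$ and force $z_n(T)\ge\eta$. This is a contradiction. Therefore $V(T/2,x_s)\ge\epsilon_1$.

Next, $V_k\to V$ pointwise in the present case. Indeed, by (4.1), a subsequence of $1/k$-optimal triples has $a_k\to0$ in $L^1$, $c_k\rightharpoonup c$ in $L^\beta$ and $y_k\to y$ uniformly. The limit is a process, and its cost is at most $\lim V_k$.

If $u$ were a solution, Proposition 4.2 would thus give $u(T/2,x_s)\ge\epsilon_1$ for small $s>0$. For small $s<0$, the only trajectory of the null control from $x_s$ is constant. Proposition 4.1 then gives $u(T/2,x_s)\le g(x_s)$, which tends to $0$ as $s\to0^-$. So $u$ would be discontinuous at $(T/2,\bar x)$. □

## 6. SMALL RANDOM PERTURBATIONS

For a quadratic cost, (E) is the control system that governs the large deviations of

$$(6.1)\quad dx^\varepsilon=b(t,x^\varepsilon)\,dt+\sqrt\varepsilon\,\sigma(x^\varepsilon)\,dW,\qquad x^\varepsilon(0)=x_0 .$$

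The Freidlin-Wentzell rate function [11] is
$$\mathcal I(y)\doteq\inf\Big\{\tfrac12\int_0^T|c|^2\ :\ (y,c)\text{ is a process},\ y(0)=x_0\Big\}.$$
General results for degenerate noise, such as [5], assume uniqueness for (E). Hölder drifts, including some degenerate systems, are considered in [20] by means of Zvonkin's transformation. With nondegenerate noise, Peano phenomena appear at a speed slower than $1/\varepsilon$; see [12] and [4]. With hypoelliptic noise, as we now show, they can appear at the leading order.

**Theorem 6.1.** *Let $\sigma$ be bounded and satisfy (A₁).*

(i) *Suppose $r=2$ and $\gamma>2/3$, and let $b$ be bounded and satisfy (A₂). Then every family of weak solutions of (6.1) satisfies the large deviation principle in $C([0,T];\mathbb R^n)$, with speed $1/\varepsilon$ and good rate function $\mathcal I$.*

(ii) *Suppose (S) holds, and either $r=2$ and $\gamma\le2/3$, or $r\ge3$. Let $b=\chi|z|^\gamma\partial_n$ and $x_0=\bar x$. Then the constant path has $\mathcal I=0$. However, there are a neighborhood $\mathcal O$ of this path and $\kappa>0$ such that, for small $\varepsilon$, every weak solution satisfies*
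$$\mathbb P(x^\varepsilon\in\mathcal O)\le e^{-\kappa/\varepsilon}.$$

*Proof.* We take $\beta=2$. Then $\mu>0$ in case (i) and $\mu\le0$ in case (ii).

(i) The upper bound is classical and needs only bounded continuous coefficients. For a step function $p$, the functional
$$F_p(y)=\int\langle p,dy\rangle-\int\Big(\langle p,b(t,y)\rangle+\tfrac12|\sigma(y)^Tp|^2\Big)dt$$
is continuous, and $\mathbb E\,e^{F_p(x^\varepsilon)/\varepsilon}\le1$. By the Riesz representation theorem, $\sup_pF_p=\mathcal I$ on paths starting at $x_0$. This gives the upper bound on compact sets and the lower semicontinuity of $\mathcal I$. Boundedness of the coefficients gives exponential tightness and compactness of the level sets.

For the lower bound, let $(y,c)$ be a process from $x_0$, and use it as a guide. Define $\tilde c$ by applying the rule (3.7) to $x^\varepsilon$. This control is adapted, and by (3.6) it satisfies the deterministic bound
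$$\int|\tilde c|^2\le K'\doteq\int|c|^2+C\delta^\mu .$$
By Girsanov's theorem, $\tilde W=W-\varepsilon^{-1/2}\int\tilde c\,dt$ is a Brownian motion under a probability $\mathbb Q$ with
$$\frac{d\mathbb P}{d\mathbb Q}=\exp\Big(-\varepsilon^{-1/2}\int\langle\tilde c,d\tilde W\rangle-\frac1{2\varepsilon}\int|\tilde c|^2\,dt\Big).$$

Let $\mathcal E$ be the event
$$\sup_t\Big|\sqrt\varepsilon\int_0^t\sigma(x^\varepsilon)\,d\tilde W\Big|\le\frac\delta2,\qquad\Big|\sqrt\varepsilon\int_0^T\langle\tilde c,d\tilde W\rangle\Big|\le\delta .$$
For fixed $\delta$, $\mathbb Q(\mathcal E)\to1$ as $\varepsilon\to0$. On $\mathcal E$ the pair $(x^\varepsilon,\tilde c)$ is a $\delta$-process, so the first estimate in (3.8) applies. Hence
$$\liminf_{\varepsilon\to0}\varepsilon\log\mathbb P\big(\|x^\varepsilon-y\|_\infty\le C\delta^{1/2}\big)\ge-\delta-K'/2 .$$
Letting $\delta\to0$ gives the lower bound for every open set containing $y$.

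(ii) We work in $\{|z|\le1\}$. There the generator has the form
$$\mathcal L=|z|^\gamma\partial_n+\frac\varepsilon2\sum_iX_i^2+\varepsilon Y,$$
with $Y$ a smooth vector field. Take $\delta=\varepsilon$ and put $G\doteq|z|^\gamma N_\varepsilon^{-r\gamma}$. By (5.1), $G$ has a positive lower bound on $\{|z|\ge\varepsilon\}$, independent of $\varepsilon$.

Applying Lemma 5.1(a) twice to $z_n$ and to $N^P$ gives $|X_i^2\Phi_\varepsilon|\le CN_\varepsilon^{r-2-r\gamma}\le C\varepsilon^{-\gamma}$. Direct differentiation gives $|Y\Phi_\varepsilon|\le C\varepsilon^{-\gamma}$. Since $-r\mu=2(r-1)-\gamma(r+1)\ge0$, (5.4) yields
$$\mathcal L\Phi_\varepsilon\ge(1-\gamma)G-C\varepsilon^{1-\gamma},\qquad|X\Phi_\varepsilon|^2\le CG\,N_\varepsilon^{-r\mu}\le CG .$$

The region $\{|z|\le\varepsilon\}$ needs a corrector. Let $\Psi=\varepsilon\,\phi(z/\varepsilon)$, where $\phi\in C_c^\infty$ equals $|z|^2$ on the unit ball. Then $|X\Psi|\le C$ and $\mathcal L\Psi\ge-C$. Since $X_i(\bar x)\ne0$, for small $\varepsilon$ the function $\mathcal L\Psi$ has a positive lower bound on $\{|z|\le\varepsilon\}$, independent of $\varepsilon$.

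Set $F=\Phi_\varepsilon+s\Psi$, with $s>0$ small and fixed. There is $\lambda>0$ such that, for small $\varepsilon$,
$$\mathcal LF\ge2\lambda(1+G),\qquad|XF|^2\le C(1+G).$$
Choose $q>0$, independent of $\varepsilon$, with $\mathcal LF-\frac q2|XF|^2\ge\lambda$. By Itô's formula,
$$\exp\big(q(\lambda t-F(x^\varepsilon_t))/\varepsilon\big),$$
stopped on exit from $\{|z|<\eta\}$, is a supermartingale starting at $1$.

On that set, $F\le\eta^{1-\gamma}+C\varepsilon\le\lambda T/2$ if $\eta$ and $\varepsilon$ are small. Hence the probability of staying in it until time $T$ is at most $e^{-q\lambda T/(2\varepsilon)}$. □

## 7. APPENDIX

*Proof of Lemma 5.1.* We start from privileged coordinates at $\bar x$; see [3] or [15, Section 3]. Under (S), these are smooth coordinates with weights as in the lemma, such that
$$X_iz_j=O(\|z\|^{w_j-1}),\qquad\|z\|\doteq\sum_j|z_j|^{1/w_j}.$$
The quantities $\|z\|$ and $N$ are comparable.

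A smooth $\phi$ is $O(\|z\|^q)$ exactly when its Taylor series at $0$ has no monomial of weighted degree less than $q$. In that case $\partial_j\phi=O(\|z\|^{q-w_j})$, and so $X_i\phi=O(\|z\|^{q-1})$. This is (a).

To obtain (b) we modify the coordinates. Write $z=(z',z'')$. For $j>m$ we have $X_iz_j=0$ at the origin. By linear independence, the matrix $(X_iz_k)_{i,k\le m}$ is therefore invertible near the origin. For $j>m$ define smooth functions $a_{jk}(z'')$ by
$$\sum_{k\le m}a_{jk}(z'')\,(X_iz_k)(0,z'')=(X_iz_j)(0,z''),\qquad i=1,\dots,m .$$
Then $a_{jk}=O(\|z\|^{w_j-1})$. Set
$$\tilde z'\doteq z',\qquad\tilde z_j\doteq z_j-\sum_{k\le m}a_{jk}(z'')z_k\quad(j>m).$$

This change of coordinates has the identity as its differential at the origin. For every $\epsilon>0$,
$$|\tilde z_j-z_j|^{1/w_j}\le C\big(|z'|\,\|z\|^{w_j-1}\big)^{1/w_j}\le\epsilon\|z\|+C_\epsilon|z'| .$$
Thus $\|\tilde z\|$ and $\|z\|$ are comparable, and (a) remains true in the new coordinates.

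By construction, $X_i\tilde z_j$ vanishes on $\{z'=0\}$ for $j>m$. By (a) it is $O(\|\tilde z\|^{w_j-1})$, so its derivatives with respect to $\tilde z'$ are $O(\|\tilde z\|^{w_j-2})$. Integrating in $\tilde z'$ gives (b) near the origin. Finally, multiplying all coordinates by a large constant makes the estimates valid on $\{|z|\le3\}$. □

## REFERENCES

[1] A. AGRACHEV AND P. W. Y. LEE, *Continuity of optimal control costs and its application to weak KAM theory*, Calc. Var. Partial Differential Equations **39** (2010), 213–232.

[2] M. BARDI AND F. DA LIO, *On the Bellman equation for some unbounded control problems*, NoDEA **4** (1997), 491–510.

[3] A. BELLAÏCHE, *The tangent space in sub-Riemannian geometry*, in Sub-Riemannian Geometry, Progr. Math. **144**, Birkhäuser, Basel, 1996, 1–78.

[4] P. BERMOLEN, V. GOICOECHEA AND J. R. LEÓN, *Large deviations and the Peano phenomenon in stochastic differential equations with homogeneous drift*, arXiv:2505.04377.

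[5] A. CHIARINI AND M. FISCHER, *On large deviations for small noise Itô processes*, Adv. in Appl. Probab. **46** (2014), 1126–1147.

[6] F. H. CLARKE, YU. S. LEDYAEV, R. J. STERN AND P. R. WOLENSKI, *Nonsmooth Analysis and Control Theory*, Springer, New York, 1998.

[7] G. COLOMBO, N. T. KHALIL AND F. RAMPAZZO, *Rotational controls and uniqueness of constrained viscosity solutions of Hamilton-Jacobi PDE*, arXiv:2110.08530.

[8] M. G. CRANDALL AND P. L. LIONS, *Viscosity solutions of Hamilton-Jacobi equations*, Trans. Amer. Math. Soc. **277** (1983), 1–42.

[9] A. CUTRÌ AND F. DA LIO, *Comparison and existence results for evolutive non-coercive first-order Hamilton-Jacobi equations*, ESAIM Control Optim. Calc. Var. **13** (2007), 484–502.

[10] F. DA LIO AND O. LEY, *Uniqueness results for second-order Bellman-Isaacs equations under quadratic growth assumptions and applications*, SIAM J. Control Optim. **45** (2006), 74–106.

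[11] M. I. FREIDLIN AND A. D. WENTZELL, *Random Perturbations of Dynamical Systems*, Springer, New York, 1984.

[12] M. GRADINARU, S. HERRMANN AND B. ROYNETTE, *A singular large deviations phenomenon*, Ann. Inst. H. Poincaré Probab. Statist. **37** (2001), 555–580.

[13] M. GRIFFIN-PICKERING AND A. R. MÉSZÁROS, *Hölder continuity for non-coercive Hamilton-Jacobi equations associated to linear control systems*, arXiv:2605.05490.

[14] H. ISHII, *A comparison result for Hamilton-Jacobi equations without growth condition on solutions from above*, Appl. Anal. **67** (1997), 357–372.

[15] F. JEAN, *Control of nonholonomic systems and sub-Riemannian geometry*, arXiv:1209.4387.

[16] N. N. KRASOVSKII AND A. I. SUBBOTIN, *Game-Theoretical Control Problems*, Springer, New York, 1988.

[17] A. MISZTELA, *On nonuniqueness of solutions of Hamilton-Jacobi-Bellman equations*, arXiv:1505.06567.

[18] A. NAGEL, E. M. STEIN AND S. WAINGER, *Balls and metrics defined by vector fields I: Basic properties*, Acta Math. **155** (1985), 103–147.

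[19] F. RAMPAZZO AND C. SARTORI, *Hamilton-Jacobi-Bellman equations with fast gradient-dependence*, Indiana Univ. Math. J. **49** (2000), 1043–1077.

[20] *The LDP of McKean-Vlasov stochastic differential equations with Hölder continuous conditions and integrable conditions*, arXiv:2507.07368.

SUBJECT CLASSIFICATION: 49L25, 35F21, 49N25, 53C17, 60F10.

KEYWORDS: non-coercive Hamiltonians, Hölder drift, Lie brackets, unbounded controls, comparison principle, large deviations.
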